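# The Limits of Prediction in Minimizing $\ell_2$ Norm of Flow Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow time of a job is the time between its release and its completion. The $\ell_2$ norm of flow time penalizes both a poor average and the starvation of individual jobs. For preemptive scheduling on one machine, Kuo showed that a single prediction, a good estimate of the number of jobs $n$, improves the $O(n^{1/2})$ competitive ratio of standard algorithms to $O(n^{1/3})$. The lower bound in the literature is $\Omega(n^{1/10})$.

In this paper, we determine how far predictions can carry this improvement. Suppose that the scheduler knows $n$, receives $b\ge1$ bits of arbitrary error-free advice, and always sees the next $\Lambda$ jobs. We prove that, even with randomization, its competitive ratio is at least
$$\max\Big\{1,\ \min\Big\{\Big(\frac nb\Big)^{1/6},\ \Big(\frac{n}{b(\Lambda+1)}\Big)^{1/2}\Big\}\Big\}$$
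up to polylogarithmic factors. Deterministic algorithms match this bound, up to such factors, whenever $C\log n\le b\le n$ for a constant $C$. Thus, without lookahead, the exponent $1/3$ can be lowered to $1/6$ with $O(\log n)$ bits, and no further with $n^{o(1)}$ bits. We prove the corresponding bounds for every fixed $\ell_k$ norm with $1<k<\infty$.

## 1 Introduction

If job $J_j$ is released at time $r_j$ and schedule $\mathcal S$ completes it at time $c_j(\mathcal S)$, its flow time is
$$f_j(\mathcal S)=c_j(\mathcal S)-r_j .$$
On one machine, Shortest Remaining Processing Time (SRPT) minimizes the sum of the flow times, and First-Come-First-Served (FCFS) minimizes their maximum [3]. For the $\ell_2$ norm, the better of the two depends on jobs that have not yet arrived.

*Example 1.* A job of size 1 is released at time 0, and a job of size $1/2$ is released every $1/2$ time unit during $[0,T)$. The sum of squared flow times is $\Theta(T)$ under FCFS. SRPT starves the first job and pays $\Theta(T^2)$.

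*Example 2.* Continue Example 1 with a burst of $N\gg T^2$ jobs of size $T/N$, evenly spaced in $[T,2T)$. SRPT still pays $\Theta(T^2)$. FCFS delays every job of the burst by one time unit and pays $\Theta(N)$.

Kuo [8] showed that a little information about the future is useful. His algorithm $BAL(\theta)$ follows SRPT, but serves a job with priority once its age reaches $\theta$ times its remaining size. When $\theta$ is tuned with a constant-factor estimate of $n$, it is $O(n^{1/3})$-competitive.

The job count is only one quantity that could be predicted. Others include the best threshold $\theta$, the optimal cost, and the times of bursts. In this paper, we ask how much any prediction of a given length can achieve.

### 1.1 Our Result

A **$(b,\Lambda)$-algorithm** knows $n$, receives $b$ bits from an oracle that knows the whole input, and always sees the next $\Lambda$ unreleased jobs. It has no extra speed. We consider the $\ell_k$ norm of flow time for a fixed real $k>1$. For $b\ge1$, define
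$$\gamma=\frac{k-1}{k(2k-1)},\qquad 
\rho=\max\Big\{1,\ \min\Big\{\Big(\frac nb\Big)^{\gamma},\ \Big(\frac{n}{b(\Lambda+1)}\Big)^{1/k}\Big\}\Big\}.$$
For $k=2$, we have $\gamma=1/6$. Throughout, $n\ge2$, logarithms are binary, and hidden constants depend only on $k$. Our main result is the following lower bound.

**Theorem 1.** *For all $b\ge1$ and $\Lambda\ge0$, every randomized $(b,\Lambda)$-algorithm has competitive ratio $\Omega(\rho/\log^2(2\rho))$.*

The bound is nearly tight once the advice has logarithmic length.

**Theorem 2.** *There is a constant $C$ such that, for $C\log n\le b\le n$ and all $\Lambda\ge0$, some deterministic $(b,\Lambda)$-algorithm has competitive ratio $O(\rho\log^4n)$.*

Theorem 2 assumes correct advice and places no limit on running time. Without advice, even a very long lookahead does not bring the exponent below $\gamma$.

**Theorem 3.** *If $\Lambda\le n/(2\log n)$, every randomized $(0,\Lambda)$-algorithm has competitive ratio $\Omega(n^\gamma/\log^3n)$.*

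For the $\ell_2$ norm, these theorems have three consequences.

- Without lookahead, $n^{o(1)}$ bits give the same exponent $1/6$ as $O(\log n)$ bits. A constant ratio needs $\Omega(n)$ bits, and $O(n)$ bits suffice (Section 5.2).
- A lookahead of up to $(n/b)^{2/3}$ jobs gains at most a polylogarithmic factor when $C\log n\le b\le n$.
- Advice and lookahead are much stronger together. Neither $O(\log n)$ bits nor a lookahead of $n/(2\log n)$ jobs beats $n^{1/6-o(1)}$, but their combination gives a polylogarithmic ratio.

Retuning Kuo's algorithm cannot reach the exponent $1/6$. Appendix A shows that its ratio is $\Omega(n^{1/4})$ even when $\theta$ is chosen in hindsight.

### 1.2 Related Work

Bansal and Pruhs [1] proved that no online algorithm is $n^{o(1)}$-competitive for the $\ell_k$ norm, and that SRPT is $O(1)$-competitive with slightly more speed. For $k=2$, their argument gives $\Omega(n^{1/10})$, which Kuo [9] extended to algorithms that know $n$. The pattern of a large job, a stream, and a burst comes from [1]. Our construction replaces the single stream by streams of halving sizes and stops at a random one. Knowledge of $n$ also matters for non-preemptive total flow time [6].

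We use the advice model of Böckenhauer et al. [4]. Advice has been studied for makespan and for norms of machine loads [5, 12]. Repeating a hard random instance to defeat advice is a known method, developed in general by Mikkelsen [11]. We give a direct argument, since the cost of our instances varies greatly.

Our algorithms also use several known ideas. Size-based priorities with aging are classical (see [13]). Counting jobs through the volume of size classes follows Leonardi and Raz [10]. Treating a schedule as a choice of deadlines follows [2]. Encoding a scale relative to the first significant job follows Boyar et al. [5].

## 2 Definitions and the Construction

Jobs $J_1,\dots,J_n$ are indexed in nondecreasing order of release time. Job $J_j$ has size $p_j\ge1$, and preemption is allowed. As in [8], sizes and release times are integers, a job is a chain of unit **tasks**, and **slot** $[t]$ is the interval from $t$ to $t+1$. A job is **active** if it is released and unfinished. Define
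$$F(\mathcal S)=\sum_j f_j(\mathcal S)^k,\qquad \|\mathcal S\|=F(\mathcal S)^{1/k},$$
and let $\mathcal{OPT}$ be an optimal schedule.

When exactly $i$ jobs have been released, an algorithm with lookahead $\Lambda$ knows the sizes and release times of the first $\min\{n,i+\Lambda\}$ jobs. The advice is given before time 0 and may depend on the algorithm's random bits. The competitive ratio of an algorithm with schedule $\mathcal A$ is the supremum of $\mathbb E\|\mathcal A\|/\|\mathcal{OPT}\|$ over inputs with $n$ jobs.

A schedule is **work-conserving** if it never idles while a job is active. All such schedules of an input have the same idle slots. We also use the following classical result on Earliest Deadline First (EDF).

**Fact 1** (Horn [7]). *For deadlines $d_j>r_j$, the following are equivalent: some schedule meets them; EDF meets them; and*
$$\sum_{j:\ r_j\ge s,\ d_j\le t}p_j\le t-s\qquad\text{for all } s<t. \tag{1}$$

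### 2.1 The Construction

We describe the hard inputs with rational numbers. Multiplying by a common denominator makes them integral. For an integer $L\ge1$, define
$$T=\big\lceil (L^22^L)^{1/(k-1)}\big\rceil,\qquad H=LT,\qquad G=H^{k-1},\qquad N=\lceil 2^LH^k\rceil .$$
Then $G=\Theta(L^{k+1}2^L)$ and $G\ge2^L$. Consequently,
$$2^LH^k=2^LHG\le G^{2+1/(k-1)}=G^{1/(k\gamma)}. \tag{2}$$

An **episode** is built from the following phases, with time measured from its start.

- Phase 0 is one job of size 1, released at time 0.
- For $1\le i\le L$, phase $i$ releases a job of size $2^{-i}$ every $2^{-i}$ time units during $[(i-1)T,iT)$.
- Phase $L+1$, the **burst**, releases a job of size $2H/N\le1$ every $2H/N$ time units during $[H,3H)$. It has $N$ jobs.

A **dummy** is a job of size $1/n^2$. Each phase $i$ with $1\le i\le L$ is followed by a **screen** of $\Lambda$ dummies. They are released at time $iT$ and indexed before the jobs of phase $i+1$.

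An episode of **type** $\tau\in\{1,\dots,L+1\}$ consists of phases $0,\dots,\tau$ and their screens. We draw the type so that $\Pr[\tau\ge i]=\pi_i$, where
$$\pi_i=2^{1-i}\quad(1\le i\le L),\qquad \pi_{L+1}=1/G .$$

An input consists of $M$ episodes with independent types $\tau_1,\dots,\tau_M$, starting $4H$ time units apart. If it has at most $n$ jobs, we call it **legal** and append dummies after all episodes to reach exactly $n$ jobs. To keep an algorithm defined on illegal inputs, we let it switch to FCFS as soon as it sees more than $n$ jobs.

The phases keep the machine fully loaded, so one unit of work is always pending. Unless a scheduler starves some jobs, each phase splits this unit among twice as many jobs. When a burst comes, the scheduler must then delay either $\Omega(2^L)$ old jobs or the burst itself. An offline schedule delays only the job of phase 0.

## 3 Searching for the Best $L$: Proofs of Theorems 1 and 3

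Define
$$g(i)=T/\pi_i\quad(1\le i\le L),\qquad g(L+1)=H/\pi_{L+1},\qquad \mu=2^LH/4^k .$$
The next two lemmas bound the offline and online costs. They are proved in Section 4.

**Lemma 1.** *Every legal input satisfies $F(\mathcal{OPT})=O\big(\sum_{e=1}^M g(\tau_e)\big)$.*

**Lemma 2.** *Fix a deterministic $(0,\Lambda)$-algorithm with schedule $\mathcal A$. For each episode $e$, there is an index $i_e\in\{1,\dots,L+1\}$, determined by $\tau_1,\dots,\tau_{e-1}$, with the following property. If $\tau_e\ge i_e$, then the jobs of episode $e$ contribute at least $\mu/\pi_{i_e}$ to $F(\mathcal A)$.*

Since $\mathbb E[g(\tau)]\le LT+H=2H$, an episode costs $O(H)$ offline and $\Omega(2^LH)$ online in expectation. We take $L$ as large as possible while leaving room for enough episodes to exhaust the advice.

### 3.1 Proof of Theorem 1

Let $\delta\in(0,1)$ be a small constant, and let $L$ be the largest integer with $G\le\delta\rho^k$. If there is no such $L\ge1$, then $\rho=O(1)$ and the theorem is trivial. Otherwise, $\rho>1$ and
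$$2^L=\Omega\big(\rho^k/\log^{k+1}(2\rho)\big). \tag{3}$$
Set $M=\lceil 8(b+2)G\rceil$.

**The number of jobs and the offline cost.** The expected number of jobs in an episode is
$$1+\sum_{i=1}^L\pi_i(2^iT+\Lambda)+N/G=O(2^LH+\Lambda).$$
By Eq. (2), the expected total before padding is $O(bG^{1/(k\gamma)}+bG\Lambda)$. By the definition of $\rho$, this is $O(\delta n)$, and we choose $\delta$ so that it is at most $n/8$. Two applications of Markov's inequality, together with Lemma 1, show that with probability at least $3/4$,
$$\text{the input is legal and } F(\mathcal{OPT})=O(MH). \tag{4}$$

**The online cost.** Fix the algorithm's random bits and one advice string. This gives a deterministic $(0,\Lambda)$-algorithm, to which Lemma 2 applies. Define
$$Y_e=\frac{\mathbf 1[\tau_e\ge i_e]}{G\,\pi_{i_e}} .$$
Then $0\le Y_e\le1$ and $\mathbb E[Y_e\mid\tau_1,\dots,\tau_{e-1}]=1/G$. Moreover, $F(\mathcal A)\ge\mu G\sum_eY_e$.

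Since $\exp(-y)\le1-\frac58y$ on $[0,1]$, conditioning on one episode at a time gives
$$\mathbb E\Big[\exp\Big(-\sum_eY_e\Big)\Big]\le\exp\Big(-\frac{5M}{8G}\Big).$$
By Markov's inequality,
$$\Pr\Big[\sum_eY_e\le\frac{M}{2G}\Big]\le\exp\Big(-\frac{M}{8G}\Big)\le\frac{2^{-b}}4 .$$
A union bound shows that, with probability at least $3/4$, all $2^b$ advice strings lead to $F(\mathcal A)\ge\mu M/2$.

Combine this with Eq. (4). For every choice of random bits, with probability at least $1/2$ the input is legal and
$$\|\mathcal A\|/\|\mathcal{OPT}\|=\Omega(2^{L/k})$$
whatever advice is given. Averaging over the random bits, some legal input has expected ratio $\Omega(2^{L/k})$. The theorem follows from Eq. (3), because $(k+1)/k<2$. ∎

### 3.2 Proof of Theorem 3

Use a single episode, and let $L$ be the largest integer with $G\le\delta n^{k\gamma}$. As before, we may assume that $L\ge1$ exists. By Eq. (2), the phases contain $O(2^LH^k)=O(\delta n)$ jobs, which is at most $n/2$ for small $\delta$. Since $L\le\log n$, the screens contain at most $n/2$ jobs. Hence every type is legal.

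The index $i_1$ of Lemma 2 now depends only on the random bits. It takes some value $i$ with probability at least $1/(L+1)$. On the input of type $i$, we have $F(\mathcal A)\ge\mu/\pi_i$ with at least this probability, whereas $F(\mathcal{OPT})=O(H/\pi_i)$. The expected ratio is therefore
$$\Omega(2^{L/k}/L)=\Omega(n^\gamma/\log^3n).\qquad∎$$

## 4 Proofs of Lemmas 1 and 2

### 4.1 Proof of Lemma 1

First ignore the dummies.

Serve an episode of type $i\le L$ by FCFS. It has at most $2^{i+1}T$ jobs, each with flow time at most 2. Its cost is $O(2^iT)=O(g(i))$.

In an episode of type $L+1$, serve the job of phase 0 last and every other job on release. The job of phase 0 has flow time $3H+1$. The other flow times are at most 1 and sum to $3H$. The cost is $O(H^k)=O(g(L+1))$.

Each episode is finished by the start of the next. Finally, insert the dummies with top priority. Their total size is at most $1/n$, so each dummy has flow time at most $1/n$, and every other job is delayed by at most $1/n$. The norm grows by at most 1, which is absorbed because $g\ge1$. ∎

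### 4.2 Proof of Lemma 2

Fix $\tau_1,\dots,\tau_{e-1}$ and measure time from the start of episode $e$. For $1\le i\le L$, call the algorithm **late at $i$** if more than $1/(4L)$ units of the work of phase $i-1$ are unfinished at time $iT$.

Suppose that $\tau_e\ge i$. Before time $iT$, the algorithm cannot see past the screen of phase $i$. Hence whether it is late at $i$ is the same for all continuations with $\tau_e\ge i$. Let $i_e$ be the first index at which it is late when $\tau_e=L+1$. If there is none, let $i_e=L+1$. Now assume that $\tau_e\ge i_e$.

*Case 1: $i_e=i\le L$.* At time $iT$, more than $2^{i-1}/(4L)$ jobs of phase $i-1$ are active. Each has flow time at least $T$. Since $T^{k-1}\ge L^22^L$, they contribute at least
$$\frac{2^{i-1}T^k}{4L}\ge\frac{2^LH}{4\pi_i}\ge\frac{\mu}{\pi_i}.$$

*Case 2: $i_e=L+1$.* From time $H$ on, phases $0,\dots,L-1$ together have at most $1/4$ unit of unfinished work.

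If phase $L$ has more than $1/4$ unit unfinished at time $2H$, then more than $2^L/4$ jobs have flow time at least $H$. They contribute at least $2^LH^k/4\ge\mu/\pi_{L+1}$.

Otherwise, consider any $t\in[2H,3H)$. The phases have released at least $t+1$ units of work by time $t$, so at least one unit is pending. At least half a unit belongs to the burst, so at least $N/(4H)$ burst jobs are active. Integrating over $t$, the $N$ burst jobs have total flow time at least $N/4$. By convexity, they contribute at least
$$N/4^k\ge2^LH^k/4^k=\mu/\pi_{L+1}.\qquad∎$$

## 5 Spending the Advice: Proof of Theorem 2

We use one algorithm for each term in the minimum defining $\rho$. They rest on the following two theorems, which are proved in Sections 6 and 7.

**Theorem 4.** *Let $1\le x\le D$ be integers. There is a deterministic work-conserving online algorithm $AGE$, which is given only $n$, $x$, and $D$, with the following property. For every input with at most $n$ jobs and every schedule $\mathcal S$ of it with maximum flow time at most $D$,*
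$$\|\mathcal{AGE}\|=O\big(\log(2nD/x)\big)\cdot\Big((D/x)^{1-1/k}\|\mathcal S\|+xn^{1/k}\Big).$$

**Theorem 5.** *Consider at most $n$ jobs with sizes in $(\sigma/(2n^2),\sigma]$, divided into batches of consecutive jobs, and a schedule $\mathcal S$ with $\|\mathcal S\|\le\sigma$. Suppose that $n$ and $\sigma$ are known. Suppose also that the first release in each batch $X$ reveals all of $X$ and a number $\beta_X\ge\sum_{j\in X}f_j(\mathcal S)^k$. Then a deterministic algorithm achieves $F(\mathcal A)=O(\log^3n)\sum_X\beta_X$.*

In the rest of this section, write $f_j^*=f_j(\mathcal{OPT})$.

### 5.1 Encoding the Scale

Let $\sigma$ be the power of two with $\|\mathcal{OPT}\|\le\sigma<2\|\mathcal{OPT}\|$. Call $J_j$ **tiny** if $p_j\le\sigma/(2n^2)$. Since $\|\mathcal{OPT}\|\le n^2\max_jp_j$, some job is not tiny.

The advice gives the index $j_0$ of the first such job and the integer $\log\sigma-\lceil\log p_{j_0}\rceil$. This takes $O(\log n)$ bits, which is at most $b/2$ for large $C$. The algorithm then recognizes every tiny job, and it knows $\sigma$ when $J_{j_0}$ arrives.

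We compute a schedule for the non-tiny jobs and execute it in order, interrupting it whenever a tiny job is active. The tiny jobs have total size at most $\|\mathcal{OPT}\|/n$, so they add at most $\|\mathcal{OPT}\|$ to the norm. We ignore them from now on.

The other $b/2$ bits hold a list of at most
$$m=\Big\lfloor\frac{b}{2\lceil\log(n+1)\rceil}\Big\rfloor=\Theta\Big(\frac b{\log n}\Big)$$
indices, with repetitions allowed. Such a list encodes any vector of at most $n$ nonnegative integers whose sum is at most $m$. Note that $1\le m\le n\le\sigma^k$.

### 5.2 The First Upper Bound: Naming the Jobs That May Starve

Define
$$D=\lceil\sigma/m^{1/k}\rceil\le2\sigma/m^{1/k},\qquad z_j=\lceil f_j^*/D\rceil-1 .$$
Since $z_j\le(f_j^*/D)^k$, we have $\sum_jz_j\le m$. The advice encodes the vector $z$.

Job $J_j$ **sleeps** from $r_j$ until time $w_j=r_j+z_jD$ and is **awake** afterwards. At time $w_j$, its unfinished part, if any, is passed to $AGE$ as a new job. Whenever $AGE$ idles, we execute the active sleeping job with the smallest $w_j$, breaking ties by index.

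**Lemma 3.** *The input passed to $AGE$ has a schedule $\mathcal S$ with maximum flow time at most $D$ and $\|\mathcal S\|\le\|\mathcal{OPT}\|$. The same holds if $AGE$ is replaced by any work-conserving algorithm.*

*Proof.* Set $d_j=w_j+\min\{f_j^*,D\}$. Then $d_j\ge c_j(\mathcal{OPT})$, so the EDF schedule $\mathcal E$, with ties broken by index, meets these deadlines.

At time $t$, awake jobs have $d_j\le t+D$, and sleeping jobs have $d_j=w_j+D>t+D$. Thus $\mathcal E$ is work-conserving on the awake jobs. In the remaining slots, it chooses among sleeping jobs by our rule.

By induction on $t$, our algorithm and $\mathcal E$ execute the same sleeping tasks in the same slots. Indeed, if they agree before time $t$, the parts that wake up by time $t$ have the same sizes in both. Both are work-conserving on these parts, so they agree on whether slot $[t]$ is free. If it is, they make the same choice.

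Let $\mathcal S$ be the restriction of $\mathcal E$ to awake work. The part of $J_j$ has flow time at most $d_j-w_j=\min\{f_j^*,D\}$ in $\mathcal S$. ∎

Let $\alpha=(n/m)^{1/(2k-1)}$ and $x=\lceil D/\alpha\rceil$. Then $1\le D/x\le\alpha\le n$, and
$$xn^{1/k}\le\frac{2\sigma(n/m)^{1/k}}{\alpha}+n^{1/k}\le2\sigma\alpha^{1-1/k}+\sigma .$$
Sleeping adds at most $z_jD\le f_j^*$ to the flow time of $J_j$. By Lemma 3 and Theorem 4, the competitive ratio is
$$O(\alpha^{1-1/k}\log n)=O\big((n/b)^\gamma\log^{1+\gamma}n\big). \tag{5}$$
This algorithm uses no lookahead.

*Remark.* With $2n+O(\log n)$ bits, we can take $m=n$, write $z$ in unary, and replace $AGE$ by FCFS. Since FCFS minimizes the maximum flow time, Lemma 3 shows that every job is completed within $D$ time units of waking up. Including tiny jobs, the norm is at most $2\|\mathcal{OPT}\|+Dn^{1/k}\le6\|\mathcal{OPT}\|$. Together with Theorem 1, this shows that $\Theta(n)$ bits are necessary and sufficient for a constant ratio without lookahead.

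### 5.3 The Second Upper Bound: Naming the Expensive Batches

Divide the original sequence into $\lceil n/(\Lambda+1)\rceil$ batches of at most $\Lambda+1$ consecutive jobs, and then discard the tiny jobs. Each batch is fully visible at its first release. Define
$$z_X=\Big\lfloor\frac m{\sigma^k}\sum_{j\in X}(f_j^*)^k\Big\rfloor,\qquad\beta_X=\frac{(z_X+1)\sigma^k}m .$$
Since $\sum_Xz_X\le m$, the advice can encode all $z_X$. Moreover,
$$\sum_X\beta_X\le\sigma^k\Big(2+\frac{n}{m(\Lambda+1)}\Big).$$
Theorem 5, applied with $\mathcal{OPT}$ restricted to the non-tiny jobs, gives the competitive ratio
$$O\Big(\max\Big\{1,\frac n{b(\Lambda+1)}\Big\}^{1/k}\log^{4/k}n\Big). \tag{6}$$
Choosing the better of Eqs. (5) and (6) proves Theorem 2. ∎

## 6 Proof of Theorem 4

### 6.1 The Algorithm

Let $u=x/(2n)$ and $K=\lceil\log(D/u)\rceil$. The **class** of $J_j$ is the smallest integer $v\ge0$ with $p_j\le2^vu$. Since $p_j\le D$, all classes are at most $K$. Define
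$$key_j=class_j+\lfloor r_j/D\rfloor,\qquad level_t(j)=key_j-\lfloor t/D\rfloor .$$
Thus the level of a job starts at its class and drops by one at every multiple of $D$.

Tasks are **waiting** until they are admitted to a first-in-first-out **buffer**. A job is waiting if one of its tasks is. Jobs of lower level may fill the buffer further.

> **Algorithm 1: $AGE$.** At each time $t=0,1,2,\dots$:
>
> 1. Make the tasks of the jobs released at time $t$ waiting.
> 2. While some job is waiting, let $J_j$ be the one with the smallest key, breaking ties by order of arrival. If the buffer holds fewer than $(K+1-level_t(j))x$ tasks, admit the next task of $J_j$. Otherwise, go to Step 3.
> 3. If the buffer is nonempty, remove its first task and execute it in slot $[t]$.

Levels are at most $K$, so an empty buffer always accepts a task. Hence $AGE$ is work-conserving.

### 6.2 The Relationship Between $\mathcal{AGE}$ and $\mathcal S$

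All quantities of $AGE$ at time $t$ are measured after Step 2. Let $B(t)$ be the size of the buffer. Let $W_v(t)$ be the number of waiting tasks of level at most $v$. Let $Q_v(t)$ be the remaining work under $\mathcal S$ of the active jobs of class at most $v$.

**Lemma 4.** *If $0\le v\le K$ and $W_v(t)>0$, then $W_v(t)\le Q_{v+1}(t)-x$.*

*Proof.* Call a job **urgent** if its key is at most $v+\lfloor t/D\rfloor$. Then $W_v(t)$ counts the waiting urgent tasks. Since Step 2 stopped at an urgent job,
$$B(t)\ge(K+1-v)x .$$

Let $s\le t$ be the last time at which a non-urgent task was admitted or $B(s)=0$, where $B(-1)=0$. No urgent task is waiting at time $s$, so $s<t$. If $B(s)>0$, the last task admitted at time $s$ was non-urgent, and its level was then at least $v+1$. In either case,
$$B(s)\le(K-v)x .$$

Let $V$ be the total size of the urgent jobs released at times $s+1,\dots,t$. Only urgent tasks are admitted at these times, and slots $[s+1],\dots,[t-1]$ are busy. Therefore
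$$W_v(t)+B(t)\le B(s)+V-(t-s-1),$$
which gives $W_v(t)\le V-(t-s-1)-x$.

Under $\mathcal S$, at least $V-(t-s-1)$ units of urgent work are pending at time $t$. Every job active under $\mathcal S$ at time $t$ has $r_j>t-D$, and hence $\lfloor r_j/D\rfloor\ge\lfloor t/D\rfloor-1$. If such a job is urgent, its class is at most $v+1$. Thus $V-(t-s-1)\le Q_{v+1}(t)$. ∎

### 6.3 Bounding the Flow Times

Let $wait_j$ be the time from $r_j$ until the last task of $J_j$ is admitted.

Since $Q_1(t)\le2nu=x$, Lemma 4 gives $W_0(t)=0$ for all $t$. A job is therefore fully admitted no later than the time its level reaches 0. Hence no task is admitted at a negative level, and the buffer never exceeds $(K+1)x$ tasks. We obtain
$$wait_j\le KD,\qquad f_j(\mathcal{AGE})\le wait_j+(K+1)x . \tag{7}$$

Call $J_j$ **long** if $f_j(\mathcal S)>x$, and let $a(t)$ be the number of long jobs active under $\mathcal S$ at time $t$. The other active jobs are completed by time $t+x$, so their remaining work is at most $x$. By Lemma 4,
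$$W_v(t)\le2^{v+1}u\,a(t).$$

Consider a class $v\ge1$. Its jobs have level at most $v$ and size greater than $2^{v-1}u$. They are admitted in order of arrival, so at most one is partly admitted. Thus at most $1+4a(t)$ of them are waiting, and none is waiting if $a(t)=0$.

In total, at most $5Ka(t)$ jobs are waiting at time $t$. Summing over $t$,
$$\sum_jwait_j\le5K\sum_{J_j\text{ long}}f_j(\mathcal S)\le\frac{5K\,F(\mathcal S)}{x^{k-1}} .$$
By Eq. (7),
$$\sum_jwait_j^k\le(KD)^{k-1}\sum_jwait_j\le5K^k(D/x)^{k-1}F(\mathcal S).$$
The theorem now follows from Eq. (7) and the triangle inequality. ∎

## 7 Proof of Theorem 5

The algorithm assigns deadlines to a batch when it is revealed, and it runs EDF. It does not know which jobs $\mathcal S$ carries past the end of the batch. It therefore reserves late deadlines for enough jobs to cover every choice that $\mathcal S$ can afford.

### 7.1 The Reservations

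Let $t_X$ be the last release time in batch $X$. For $j\in X$, let $a_j=\max\{p_j,\,t_X-r_j\}$. Partition the jobs with $a_j\le\sigma$ into **groups** by the pair $(\lfloor\log p_j\rfloor,\lfloor\log a_j\rfloor)$. There are $O(\log^2n)$ groups.

Within each group, assign ranks $1,2,\dots$ in decreasing order of index. Define
$$y_h=(2\beta_X/h)^{1/k}.$$
If $J_j$ has rank $h$ and $y_h\ge2^{\lfloor\log a_j\rfloor}$, it receives the **reservation** $\hat d_j=t_X+\lceil y_h\rceil$. For every other job of $X$, set $\hat d_j=r_j$.

A job with a reservation has $y_h\ge1$ and $t_X-r_j\le2y_h$, so $\hat d_j-r_j\le4y_h$. Summing a harmonic series in each group gives
$$\sum_{j\in X}(\hat d_j-r_j)^k=O(\log^3n)\,\beta_X . \tag{8}$$

**Lemma 5.** *Suppose that $d_j\ge\hat d_j$ for all $j\in X$. Then, for every $s$ and every $t\ge t_X$,*
$$\sum_{j\in X:\ r_j\ge s,\ d_j\le t}p_j\ \le\sum_{j\in X:\ r_j\ge s,\ c_j(\mathcal S)\le t}p_j .$$

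*Proof.* Among the jobs of $X$ with $r_j\ge s$, let $U$ contain those with $c_j(\mathcal S)>t$, and let $U'$ contain those with $d_j>t$. It suffices to show that the total size of $U'$ is at least that of $U$. Every $j\in U$ has $a_j\le f_j(\mathcal S)\le\sigma$, so it belongs to a group. We compare the two sets group by group.

Suppose that a group contains $q\ge1$ jobs of $U$. One of them satisfies $f_j(\mathcal S)\le(\beta_X/q)^{1/k}=y_{2q}$. This job also satisfies $f_j(\mathcal S)\ge a_j$ and $f_j(\mathcal S)>t-t_X$. Hence every job of rank at most $2q$ in the group has a reservation later than $t$.

If at least $2q$ jobs of the group have $r_j\ge s$, then the jobs of ranks $1,\dots,2q$ belong to $U'$. Sizes in a group differ by less than a factor of two, so these jobs outweigh the $q$ jobs of $U$.

Otherwise, every job of the group with $r_j\ge s$ has rank below $2q$ and belongs to $U'$. This includes the $q$ jobs of $U$. ∎

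### 7.2 The Choice of Deadlines

When $X$ is revealed, the algorithm chooses integer deadlines $d_j>r_j$ for its jobs that minimize $\sum_{j\in X}(d_j-r_j)^k$, subject to two constraints:

1. $d_j\ge\hat d_j$ for all $j\in X$.
2. Eq. (1) holds for the jobs of $X$ and of all earlier batches.

We show by induction over the batches that $d_j=\max\{\hat d_j,c_j(\mathcal S)\}$ is a valid choice. The first constraint is immediate. For the second, fix $s<t$.

If no job of $X$ has $d_j\le t$, then Eq. (1) holds by induction. Otherwise, $t\ge t_Y$ for every earlier batch $Y$. By Lemma 5, each such batch contributes no more to the left side of Eq. (1) than it would with deadlines $c_j(\mathcal S)$. The same is true of $X$, because $d_j\ge c_j(\mathcal S)$. Since $\mathcal S$ meets the deadlines $c_j(\mathcal S)$, Eq. (1) holds.

By Eq. (8), the deadlines actually chosen therefore satisfy
$$\sum_{j\in X}(d_j-r_j)^k\le\beta_X+O(\log^3n)\,\beta_X .$$
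By Fact 1, EDF meets all of them. Summing over the batches proves the theorem. ∎

## 8 Concluding Remark

Kuo's work showed that one predicted number helps to balance average flow time against starvation. For the $\ell_2$ norm, we have shown that short predictions can lower the exponent to $1/6$ and no further. Without lookahead, longer predictions gain only the sixth root of their length, up to polylogarithmic factors. We leave open the exact logarithmic factors, the optimal ratio when $b<C\log n$, and the effect of errors in the advice.

## References

1. Bansal, N., Pruhs, K.: Server scheduling to balance priorities, fairness, and average quality of service. SIAM J. Comput. 39(7), 3311–3335 (2010)
2. Bansal, N., Pruhs, K.: The geometry of scheduling. In: FOCS, pp. 407–414 (2010)
3. Bender, M.A., Chakrabarti, S., Muthukrishnan, S.: Flow and stretch metrics for scheduling continuous job streams. In: SODA (1998)
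4. Böckenhauer, H.-J., Komm, D., Královič, R., Královič, R., Mömke, T.: On the advice complexity of online problems. In: ISAAC (2009)
5. Boyar, J., Favrholdt, L.M., Kudahl, C., Mikkelsen, J.W.: Weighted online problems with advice. arXiv:1606.05210
6. Geng, Y., Sun, E., Yang, Z., Zhang, Y.: Online flow time minimization: tight bounds for non-preemptive algorithms. arXiv:2511.03485
7. Horn, W.A.: Some simple scheduling algorithms. Naval Res. Logist. Q. 21, 177–185 (1974)
8. Kuo, T.-W.: Minimizing $\ell_2$ norm of flow time by starvation mitigation. arXiv:2112.14403
9. Kuo, T.-W.: Balancing SRPT and FCFS via starvation mitigation. Earlier arXiv version of [8]
10. Leonardi, S., Raz, D.: Approximating total flow time on parallel machines. In: STOC (1997)
11. Mikkelsen, J.W.: Randomization can be as helpful as a glimpse of the future in online computation. In: ICALP (2016)
12. Renault, M.P., Rosén, A., van Stee, R.: Online algorithms with advice for bin packing and scheduling problems. arXiv:1311.7589
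13. Shadmi, Y.: Fluid limits for shortest job first with aging. arXiv:2011.07758

## Appendix A. Discussion on $BAL(\theta)$

Under $BAL(\theta)$ [8], a job becomes starving once its age is at least $\theta$ times its remaining size. Starving jobs are served in the order in which they became starving. When there are none, the algorithm executes a task that SRPT has executed by the end of the current slot. The schedule is work-conserving.

**Proposition 1.** *Let $k=2$. For infinitely many $n$, there is one input on which $BAL(\theta)$ has ratio $\Omega(n^{1/4})$ for every $\theta\ge0$.*

*Proof.* Let $q$ be a positive integer. The input has two parts.

- The first part has $q$ jobs of size $q$ at time 0, and one unit job at each time $0,\dots,4q^2-1$.
- The second part starts at time $5q^2$ with one job of size $2q^2$. It also has $q$ jobs of size $q^2$, released $q^2$ apart from that time on.

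Thus $n=\Theta(q^2)$. Giving priority to the unit jobs in the first part and using FCFS in the second shows that $F(\mathcal{OPT})=O(q^5)$.

If $\theta\le q$, each of the $q$ initial jobs is completed or starving by time $q^2$. No job released later is served before them, so they are all completed by time $2q^2+1\le3q^2$. Throughout $[3q^2,4q^2)$, at least $q^2$ unit jobs are then active. The $4q^2$ unit jobs have total flow time at least $q^4$. By the Cauchy–Schwarz inequality, they cost at least $q^6/4$.

If $\theta>q$, consider the first $q^3$ slots of the second part. The job of size $2q^2$ is not executed by SRPT in these slots and does not become starving. Its flow time is therefore at least $q^3$, which costs $q^6$.

In both cases, the ratio of the norms is $\Omega(\sqrt q)=\Omega(n^{1/4})$. ∎
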